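\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PG}{P_{\mathrm{G}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Robust Source-Channel Coding at Near-Zero Bandwidth: The Minimum Power of Every Profile for Asymptotically Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power needed to meet a fidelity-quality profile is studied for a Gaussian source sent over a Gaussian channel of unknown noise level, in the limit of zero bandwidth. The minimum is determined exactly, for every profile, among codes with asymptotically Gaussian inputs, i.e., inputs whose mutual information per channel use approaches the capacity at every noise level. A profile is achievable by such codes if and only if it lies below a power series in $\mathrm{SNR}/(1+\mathrm{SNR})$ whose nonnegative coefficients satisfy an explicit family of linear inequalities. Optimal codes treat the source samples as the couplings of a spherical spin glass. The restriction on the input can raise the minimum power, but never by more than a factor of four. Within this class, closed-form solutions are given for the rational profile with order two and for the average fidelity under a family of random noise levels.
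\end{abstract}

\section{Introduction}

A unit-variance Gaussian source is to be sent over an additive white Gaussian noise channel with input power $P$, using $\kappa$ channel symbols per source sample. If the transmitter knows the noise variance $N$, the least mean squared error is $(1+P/N)^{-\kappa}$. If it does not, one encoder has to serve all $N>0$, and one asks how much power is needed to keep the distortion below a prescribed curve.

Baniasadi and Tuncel \cite{BT} posed this question for $\kappa\approx0$. The distortion is then $1-\kappa F(Q)+o(\kappa)$, where $Q=1/N$ is the \emph{quality} and $F$ is the \emph{fidelity}. The goal is to find the least power $P_{\min}(\cF)$ at which $F$ can dominate a given profile $\cF$. They proved
\begin{equation}\label{eq:BT}
P_{\min}(\cF)\ge L(\cF):=\sup_{Q>0}\frac{e^{\cF(Q)}-1}{Q}
\end{equation}
and showed that uncoded transmission attains this bound for $\cF(Q)=\frac{\alpha Q}{1+\alpha Q}$. Already for $\cF(Q)=\frac{\alpha Q^2}{1+\alpha Q^2}$, their bounds are far apart.

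We solve the problem for every profile among codes whose input is \emph{asymptotically Gaussian}, meaning that its mutual information per channel use tends to the capacity at every noise level. This constrains only the marginal law of the input, and only through normalized entropies. The encoder and the decoders are otherwise arbitrary. With $q=\frac{PQ}{1+PQ}$, we show that such codes achieve $\cF$ at power $P$ if and only if
\[
\cF(Q)\le\sum_{p\ge1}w_pq^p\qquad\text{for all }Q>0
\]
for some $w_p\ge0$ that satisfy
\begin{equation}\label{eq:intro}
\frac{w_1}{\phi(0)}+\sum_{p\ge2}\frac{w_p}{p(p-1)\int_0^1x^{p-2}\phi(x)\,dx}\le\int_0^1\frac{dx}{\phi(x)}
\end{equation}
for every positive, concave, nonincreasing function $\phi$ on $[0,1)$.

Write $\PG(\cF)$ for the minimum power in this class. From the characterization we obtain (i) $\PG(\cF)=\sqrt\alpha$ for the rational profile with order two, (ii) $P_{\min}\le\PG\le4P_{\min}$ for every profile, and (iii) a variational formula for the best average fidelity in the class under any law of the noise level. The restriction matters: $\PG$ can exceed $P_{\min}$, and we do not determine $P_{\min}$ in general.

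The inequalities (\ref{eq:intro}) are dual to the Crisanti--Sommers formula for the ground state of a spherical spin glass, and this duality gives the achievable scheme. The converse has two parts. For exactly Gaussian inputs, we use a recent concavity theorem \cite{BCHIM} to average an arbitrary code over rotations, which turns it into a spin glass. We then show that asymptotically Gaussian inputs do no better than exactly Gaussian ones.

Section II fixes the notation, and Section III discusses earlier work and states the two results from spin glass theory that we use. Sections IV and V prove the lower and upper bounds on $\PG(\cF)$. Section VI evaluates the answer in specific cases.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|A\|=(\E|A|^2)^{1/2}$. Logarithms are natural, and $\KL$ denotes relative entropy.

A \emph{code} maps $X\sim\cN(0,I_n)$, possibly at random, to an input $U\in\R^m$. The receiver at quality $Q$ sees $V_Q=U+W/\sqrt Q$, with $W\sim\cN(0,I_m)$ independent of $(X,U)$. Its least distortion is $1-\frac mnF(Q)$, where
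\[
F(Q)=\frac1m\big\|\E[X\mid V_Q]\big\|^2 .
\]
Appending unsent source samples does not change $F$. One such sample can supply the encoder's randomness, so deterministic encoders do equally well.

\begin{defn}\label{def:ach}
A profile $\cF:(0,\infty)\to[0,\infty)$ is \emph{achievable} at power $P>0$ if there is a sequence of codes with $\limsup\frac1m\|U\|^2\le P$ and $\liminf F(Q)\ge\cF(Q)$ for every $Q>0$. The infimum of such $P$ is $P_{\min}(\cF)$.
\end{defn}

This is the same $P_{\min}$ as in \cite{BT}, where $\cF$ is the negative slope at $\kappa=0$ of an achievable family of distortion profiles. Given such a family, take its codes with tolerance $\kappa^2$ and let $\kappa\to0$. Conversely, repeating and padding the $j$th code of a sequence gives distortion $1-\kappa F_j$ at any $\kappa\le m_j/n_j$. If $j(\kappa)\to\infty$ slowly enough as $\kappa\to0$, the family $1-\kappa\min\{F_{j(\kappa)},\cF\}$ has the required slope, and any power above $P$ suffices for small $\kappa$.

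\begin{defn}\label{def:G}
A sequence of codes as in Definition~\ref{def:ach} has \emph{asymptotically Gaussian inputs} if
\[
\frac1mI(U;V_Q)\to\frac12\ln(1+PQ)\qquad\text{for every }Q>0 .
\]
The infimum of the powers at which such sequences achieve $\cF$ is $\PG(\cF)$.
\end{defn}

Since
\[
\KL\big(V_Q\,\|\,\cN(0,(P+\tfrac1Q)I_m)\big)=\frac m2\ln(1+PQ)-I(U;V_Q)+\frac{\|U\|^2-mP}{2(P+1/Q)},
\]
the definition says that this relative entropy is $o(m)$. The transmission thus looks like a rise in the noise level. The class contains uncoded transmission but excludes, for example, digital codes of bounded rate.

Let $\Phi$ be the set of continuous, concave, nonincreasing functions $\phi:[0,1]\to[0,\infty)$ other than zero. Put
\[
a_1(\phi)=\phi(0),\qquad a_p(\phi)=p(p-1)\int_0^1x^{p-2}\phi(x)\,dx\quad(p\ge2).
\]
These are linear in $\phi$. They equal $p$ for $\phi=1$, and $1-s^p$ for $\phi(x)=1-\max\{x,s\}$.

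\begin{defn}
$\cW$ is the set of nonnegative sequences $w=(w_p)_{p\ge1}$ such that
\begin{equation}\label{eq:W}
\sum_{p\ge1}\frac{w_p}{a_p(\phi)}\le\int_0^1\frac{dx}{\phi(x)}\qquad\text{for all }\phi\in\Phi .
\end{equation}
For $w\in\cW$ and $0\le q<1$, let $f_w(q)=\sum_{p\ge1}w_pq^p$.
\end{defn}

The choice $\phi=1$ gives
\begin{equation}\label{eq:const}
\sum_{p\ge1}w_p/p\le1 .
\end{equation}
Hence the convex set $\cW$ is compact under coordinatewise convergence, and $f_w(q)$ is jointly continuous on $\cW\times[0,1)$. Throughout, $q$ stands for $\frac{PQ}{1+PQ}$.

\section{Related Work}

In \cite{KT}, distortion-noise profiles are studied at infinite bandwidth, where the cost is energy; see also \cite{LK}. In \cite{BT}, the near-zero bandwidth problem is introduced, and dirty-paper coded digital layers on top of an analog layer are proposed.

With finitely many noise levels, the problem is that of broadcasting a Gaussian source. Hybrid digital-analog schemes for it are given in \cite{MP,RFZ,PPR}. In \cite{TDS}, the outer bound of \cite{RFZ} is extended to any number of receivers, and the distortion region is found up to factors that grow with that number. It is noted there that, under bandwidth compression, this outer bound can be weaker than the point-to-point bound.

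Spin glasses were proposed as channel codes in \cite{Sourlas}. There the transmitted signal forms the couplings and the message is the ground state. In our scheme the source forms the couplings and the transmitted signal is the ground state.

In \cite{CS}, the free energy of the spherical spin glass is predicted, and in \cite{Tal06,Chen} it is proved. We use its zero-temperature form, from \cite{ChenSen} and \cite[Theorem 1.3 and (1.2.3)]{JT}. Let $\gamma\in\R^d$, and let $H$ be the centered Gaussian field on $\mathbb S=\{\sigma\in\R^m:|\sigma|^2=m\}$ with covariance $m\sum_{p\le d}\gamma_p^2(\langle\sigma,\sigma'\rangle/m)^p$. Then
\begin{equation}\label{eq:CS}
\lim_{m\to\infty}\frac1m\E\max_{\mathbb S}H=\cE(\gamma):=\frac12\inf_{\phi\in\Phi}\Big[\sum_{p\le d}\gamma_p^2a_p(\phi)+\int_0^1\frac{dx}{\phi(x)}\Big].
\end{equation}
The references have a deterministic external field in place of the term $p=1$. By rotation invariance, a field of strength $|\gamma_1|$ gives the same limit.

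In \cite[Proposition 5.5]{BCHIM}, the following is deduced from the matrix Brascamp--Lieb inequality of \cite{CE}. Let a group act transitively on a finite set $\mathcal I$, and let $(G_i)_{i\in\mathcal I}\sim\cN(0,C)$. Then
\begin{equation}\label{eq:conc}
C\mapsto\E\ln\sum_{i\in\mathcal I}e^{G_i}\quad\text{is concave on the invariant covariance matrices.}
\end{equation}
By scaling, the same holds for $\E\max_iG_i$.

Section IV-B uses F\"ollmer's process \cite{Follmer,Lehec}. It also uses the idea, from \cite{Eldan,EM}, that a faint Gaussian observation of a vector makes its conditional covariance small at little cost in information.

\section{A Lower Bound on $\PG(\cF)$}

\subsection{Exactly Gaussian Inputs}

We first restate (\ref{eq:conc}) for couplings. The device of fixing an empirical law to obtain a transitive symmetry is also from \cite{BCHIM}.

\begin{lmm}\label{lem:conc}
Let $Y$ be a random vector with finite second moment. Let $\Gamma(\Sigma)$ be the largest value of $\E\langle G,Y\rangle$ over couplings of $Y$ with $G\sim\cN(0,\Sigma)$. Then $\Gamma$ is continuous and concave.
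\end{lmm}
\begin{IEEEproof}
The maximal correlation of two laws is locally Lipschitz in the quadratic Wasserstein distance, which gives continuity. Choose points $y_1,\dots,y_l$ whose empirical law converges to that of $Y$ in this distance, and let $G_1,\dots,G_l$ be i.i.d.\ $\cN(0,\Sigma)$. An optimal coupling of two empirical laws is given by a permutation $\pi$, so
\[
\Gamma(\Sigma)=\lim_{l\to\infty}\frac1l\,\E\max_\pi\sum_i\langle G_i,y_{\pi(i)}\rangle .
\]
The Gaussian process indexed by $\pi$ has covariance $\sum_iy_{\pi(i)}^T\Sigma y_{\pi'(i)}$. This is linear in $\Sigma$ and invariant under the transitive action $\pi\mapsto\pi\circ\tau$. Now apply (\ref{eq:conc}).
\end{IEEEproof}

Next we write the spin glass in a form suited to Gaussian noise. For $m\ge3$, let $\mathcal H_p$ be the space of homogeneous harmonic polynomials of degree $p$ on $\R^m$, and let $n_p$ be its dimension. Let $S_p:\R^m\to\R^{n_p}$ list a basis of $\mathcal H_p$ that is orthonormal under $\cN(0,I_m)$, multiplied by $\sqrt{m/n_p}$. Thus $\|S_p(U)\|^2=m$ for a standard Gaussian $U$.

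Fix $d$, and let $G_p\sim\cN(0,I_{n_p})$, $1\le p\le d$, be independent. Each coupling of $(G_1,\dots,G_d)$ with $U\sim\cN(0,I_m)$ gives a vector $e\in\R^d$ with entries
\begin{equation}\label{eq:e}
e_p=\frac1m\E\langle G_p,S_p(U)\rangle .
\end{equation}
These vectors form a bounded convex set $\cK_m$. Let $\cE_m(\gamma)=\sup_{e\in\cK_m}\langle\gamma,e\rangle$.

\begin{lmm}\label{lem:harm}
$\cE_m\to\cE$ as $m\to\infty$, uniformly on bounded subsets of $\R^d$.
\end{lmm}
\begin{IEEEproof}
The functions are convex, so pointwise convergence suffices. Write $x=\langle\sigma,\sigma'\rangle/m$. Suppose a centered Gaussian field $R$ on $\mathbb S$ has covariance $m\,r(x)$, where $r$ is a polynomial of degree at most $d$. Then $|r|\le r(1)$ on $[-1,1]$, so Markov's polynomial inequality gives $|r'|\le d^2r(1)$. Hence $\|R(\sigma)-R(\sigma')\|^2\le d^2r(1)|\sigma-\sigma'|^2$. The Sudakov--Fernique inequality and Gaussian concentration then give
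\begin{equation}\label{eq:SF}
\big\|\max_{\mathbb S}|R|\big\|\le2(d+1)m\sqrt{r(1)} .
\end{equation}

Let $H_\gamma=\sum_p\gamma_p\langle G_p,S_p\rangle$, and let $g_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S$, with $g_k(1)=1$. By the addition theorem, $H_\gamma$ has covariance $m\sum_p\gamma_p^2c_pg_p(x)$ on $\mathbb S$, where $c_p=m^p/\E|U|^{2p}\to1$. The field $H$ of (\ref{eq:CS}) has covariance $m\sum_{k=0}^d\beta_kg_k(x)$, with $\beta_k\ge0$ by Schoenberg's theorem. Since $g_k(x)\to x^k$ coefficientwise, $\beta_0\to0$ and $\beta_p\to\gamma_p^2$. Build both fields from the same independent fields with covariances $mg_k$. Their difference has $r(1)\to0$, so (\ref{eq:CS}) and (\ref{eq:SF}) give $\frac1m\E\max_{\mathbb S}H_\gamma\to\cE(\gamma)$.

Now write $U=\rho\sigma$ with $\sigma\in\mathbb S$ and $\rho\ge0$. Since $\|\rho^p-1\|\to0$, homogeneity, (\ref{eq:SF}) and the Cauchy--Schwarz inequality give $\E|H_\gamma(U)-H_\gamma(\sigma)|=o(m)$, uniformly over couplings. Hence $\limsup\cE_m(\gamma)\le\cE(\gamma)$. For the reverse inequality, let $O$ be an independent uniformly random rotation, and take $\sigma=O\sigma'$, where $\sigma'$ is a measurably selected maximizer of $H_\gamma\circ O$. As $H_\gamma\circ O$ is independent of $O$, the point $\sigma$ is uniform on $\mathbb S$, and it maximizes $H_\gamma$. An independent radius $\rho$ completes the coupling.
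\end{IEEEproof}

\begin{lmm}\label{lem:exact}
Let $X\sim\cN(0,I_n)$ and $U\sim\cN(0,I_m)$ be coupled arbitrarily, for any $n$ and $m$. Let $\E[X\mid U]=\sum_{p\ge1}h_p(U)$ be the Hermite decomposition, and call $w_p=\frac1m\|h_p(U)\|^2$ the \emph{spectrum} of the coupling. Then $w\in\cW$.
\end{lmm}
\begin{IEEEproof}
Stack $l$ independent copies into $(\bar X,\bar U)$, and put $M=lm$. The $p$th Hermite component of $\E[\bar X\mid\bar U]$ is $\bar h_p=(h_p(U_1),\dots,h_p(U_l))$, and $\|\bar h_p\|^2=Mw_p$. In the rest of the proof, $\mathcal H_p$ and $S_p$ refer to dimension $M$.

Let $k_p$ be the coordinatewise projection of $\bar h_p$ onto $\mathcal H_p$, which is the kernel of the Laplacian $\Delta$ in the $p$th Hermite space. On the $j$th Hermite space, $\Delta\Delta^*-\Delta^*\Delta=4j+2M$. So the nonzero singular values of $\Delta$ are at least $\sqrt{2M}$, and
\[
\|\bar h_p-k_p\|^2\le\frac{\|\Delta\bar h_p\|^2}{2M}=\frac{\|\Delta h_p\|^2}{2m}.
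\]
The right side does not depend on $l$. Therefore $\|k_p\|^2/M\to w_p$ as $l\to\infty$.

Fix $d$ and $\phi\in\Phi$, and put $\gamma_p=\sqrt{w_p}/a_p(\phi)$. Omitting the terms with $w_p=0$, define
\[
\psi=\sum_{p\le d}\gamma_p\sqrt M\,\frac{k_p}{\|k_p\|}.
\]
By orthogonality of the Hermite spaces,
\begin{equation}\label{eq:corr}
\frac1M\E\langle\bar X,\psi(\bar U)\rangle\to\sum_{p\le d}\gamma_p\sqrt{w_p}.
\end{equation}
Write $\psi=AS$, where $S$ stacks $S_1,\dots,S_d$ and $A=[A_1\cdots A_d]$. Our normalization gives $\Tr(A_p^TA_p)=n_p\gamma_p^2$. Since $A^T\bar X\sim\cN(0,\Sigma)$ with $\Sigma=A^TA$, we have $\E\langle\bar X,\psi(\bar U)\rangle\le\Gamma(\Sigma)$, where $\Gamma$ is defined by $Y=S(\bar U)$.

For an orthogonal $M\times M$ matrix $O$, we have $S(Ou)=\Omega_OS(u)$ with $\Omega_O$ orthogonal. As $\Omega_OY$ has the law of $Y$, it follows that $\Gamma(\Omega_O^T\Sigma\Omega_O)=\Gamma(\Sigma)$. The spaces $\mathcal H_p$ are pairwise inequivalent irreducible representations. By Schur's lemma, the Haar average of $\Omega_O^T\Sigma\Omega_O$ is therefore block diagonal, with blocks $\gamma_p^2I_{n_p}$. Lemma~\ref{lem:conc} and Jensen's inequality give $\Gamma(\Sigma)\le M\cE_M(\gamma)$.

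Let $l\to\infty$. By (\ref{eq:corr}), Lemma~\ref{lem:harm} and (\ref{eq:CS}),
\[
\sum_{p\le d}\frac{w_p}{a_p(\phi)}\le\cE(\gamma)\le\frac12\sum_{p\le d}\frac{w_p}{a_p(\phi)}+\frac12\int_0^1\frac{dx}{\phi(x)} .
\]
Since $d$ is arbitrary, this is (\ref{eq:W}).
\end{IEEEproof}

If $U$ is standard Gaussian and $V=\sqrt q\,U+\sqrt{1-q}\,W$, Mehler's formula gives $\E[h_p(U)\mid V]=q^{p/2}h_p(V)$. So a code whose input is exactly $\cN(0,PI_m)$ has $F(Q)=f_w(q)$ for some $w\in\cW$.

\subsection{Asymptotically Gaussian Inputs}

This conclusion does not extend by continuity. A digital message of vanishing rate can announce which block of the source is being sent. It changes the normalized entropies negligibly, yet $F$ jumps at the quality where the message becomes decodable. We will give the receiver $o(m)$ nats of side information that remove all such effects. The estimate of the source then becomes nearly a polynomial in an exactly Gaussian vector, namely the endpoint of an innovation process.

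Let $Z\in\R^m$ have finite second moment, let $\beta$ be an independent standard Brownian bridge on $[0,1]$, and put $Z_t=tZ+\beta_t$. Fix a terminal time $T\in(0,1]$ and side information $K$ such that the bridge $(Z_t-\frac tTZ_T)_{t\le T}$ is independent of $(K,Z_T)$. Let $\cG_t$ be generated by $K$ and $(Z_u)_{u\le t}$. For $t<T$ and a square-integrable vector function $h$ of $(K,Z_T)$, define
\[
b_t=\frac{\E[Z_T\mid\cG_t]-Z_t}{T-t},\qquad
J_t=\frac{\Cov(Z_T\mid\cG_t)}{(T-t)^2}-\frac{I_m}{T-t},\qquad
D_th=\frac{\Cov(h,Z_T\mid\cG_t)}{T-t}.
\]
We use three standard facts; see \cite{Follmer,Lehec}, \cite[Chapters 7 and 8]{LS} and \cite{Eldan,EM}.
\begin{itemize}
\item[(a)] $B_t=Z_t-\int_0^tb_u\,du$ is a Brownian motion for $(\cG_t)$, and so is independent of $K$. Moreover, $\int_0^T\|b_t\|^2dt$ is twice the mean relative entropy of the law of $Z_T$ given $K$ with respect to $\cN(0,TI_m)$.
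\item[(b)] Given $K$, $\E[h\mid\cG_t]$ is a smooth function of $Z_t$ with gradient $D_th$. Also $d\,\E[h\mid\cG_t]=D_th\,dB_t$ and $db_t=J_t\,dB_t$.
\item[(c)] Let $Y_s=h+W/\sqrt s$, with fresh standard Gaussian noise $W$. This observation carries at most $s\|h\|^2/2$ nats about the other variables, and
\[
\frac d{ds}\big\|h-\E[h\mid\cG_t,Y_s]\big\|^2=-\|\Cov(h\mid\cG_t,Y_s)\|^2 .
\]
\end{itemize}
Integrating (c) over $s$ and $t$ shows that every interval $[s_0,s_1]\subset(0,\infty)$ contains an $s$ with
\begin{equation}\label{eq:pin}
s\int_0^T\|\Cov(h\mid\cG_t,Y_s)\|^2dt\le\frac{\|h\|^2}{\ln(s_1/s_0)} .
\end{equation}

We also need to measure how much of a gradient lies in a few directions. For a random matrix $A$ with $m$ columns, let
\[
[A]_r^2=\sup\big\{\E\Tr(A\Pi A^T):\ \Pi\text{ random},\ 0\preceq\Pi\preceq I_m,\ \E\Tr\Pi\le r\big\}.
\]
This is a seminorm. The objective is linear in $\Pi$, so $\Pi$ may be taken to be a function of $A$. It follows that if $\tilde A$ is $\cG$-measurable and $\tilde A^T\tilde A\preceq c\,\E[A^TA\mid\cG]$, then $[\tilde A]_r^2\le c[A]_r^2$. In particular, conditional expectation does not increase $[\,\cdot\,]_r$.

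\begin{lmm}\label{lem:flat}
For $t<T$,
\[
[D_th]_r^2\le\|\Cov(h\mid\cG_t)\|\Big(\frac{\sqrt r}{T-t}+\|J_t\|\Big).
\]
\end{lmm}
\begin{IEEEproof}
For centered vectors $(x,y)$ and an independent copy $(x',y')$,
\[
|\Cov(x,y)|^2=\E\langle x,x'\rangle\langle y,y'\rangle\le|\Cov(x)|\,|\Cov(y)| .
\]
Let $\Pi$ be $\cG_t$-measurable, and apply this conditionally on $\cG_t$ with $x=h$ and $y=\Pi^{1/2}Z_T/(T-t)$. The conditional covariance of $y$ is $\Pi/(T-t)+\Pi^{1/2}J_t\Pi^{1/2}$, whose norm is at most $\sqrt{\Tr\Pi}/(T-t)+|J_t|$. Take expectations and use the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{lmm}\label{lem:gauss}
Consider a sequence of pairs $(X,Z)\in\R^n\times\R^m$ of varying dimensions, with $X$ standard Gaussian. Suppose that $\KL(Z\,\|\,\cN(0,I_m))=o(m)$ and $\|\E[X\mid Z]\|^2\le Cm$ for a constant $C$. Take $\beta$ independent of $(X,Z)$. Then there is $w\in\cW$ such that
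\[
\liminf\frac1m\big\|\E[X\mid Z_t]\big\|^2\le f_w(t)\qquad\text{for all }0<t<1 .
\]
\end{lmm}
\begin{IEEEproof}
Let the relative entropy be at most $\epsilon m$, where $\epsilon>0$ and $\epsilon\to0$, and put $\theta=1/\ln(1/\epsilon)$. Fix $\eta\in(0,\frac14)$, put $\tau=1-2\eta$ and $\tau'=1-\eta$, and choose $p$ so that
\begin{equation}\label{eq:p}
C(\tau/\tau')^{p-1}\le\eta^2 .
\end{equation}
The symbols $O$ and $o$ refer to the sequence, with $\eta$, $p$ and the constants $T,\delta$ below held fixed.

\emph{Step 1: Side information about the estimate.}
Let $\mu=\E[X\mid Z]$. Apply (\ref{eq:pin}) with terminal time $1$, $h=\mu$ and the interval $[\epsilon,\sqrt\epsilon]$. This gives $s$ and $Y=\mu+W/\sqrt s$ such that, with side information $Y$,
\begin{equation}\label{eq:pin1}
\int_0^1\|\Cov(\mu\mid\cG_t)\|^2dt=O(\theta m/s).
\end{equation}
The mean relative entropy of $Z$ given $Y$ is at most $\epsilon m+I(Z;Y)=O(sm)$. Since $b_t$ is a martingale, (a) and (b) give, for each fixed $t<1$,
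\begin{equation}\label{eq:b1}
\int_0^t\|J_u\|^2du\le\|b_t\|^2=O(sm).
\end{equation}

Put $\mu_t=\E[X\mid Y,Z_t]=\E[\mu\mid\cG_t]$. The functions $t\mapsto\|\mu_t\|^2/m$ are nondecreasing and bounded by $C$. Pass to a subsequence along which they converge pointwise, and let $T\in(\tau',1)$ be a continuity point of the limit. For a small fixed $\delta\in(0,T/4)$ we then have, eventually,
\begin{equation}\label{eq:cont}
\|\mu_T-\mu_t\|\le\eta\sqrt m\qquad\text{for }T-2\delta\le t\le T.
\end{equation}
By (\ref{eq:pin1}) and (\ref{eq:b1}), each member of the sequence has a time $t_1\in[T-2\delta,T-\delta]$ at which both $\|\Cov(\mu\mid\cG_{t_1})\|^2=O(\theta m/s)$ and $\|J_{t_1}\|^2=O(sm)$. Write $\mu_{t_1}=g(Z_{t_1})$, suppressing the dependence on $Y$. By Lemma~\ref{lem:flat}, $\nabla g(Z_{t_1})$ is square integrable, and
\begin{equation}\label{eq:gflat}
[\nabla g(Z_{t_1})]_r^2=O(\theta^{1/4}m)=o(m)\qquad\text{whenever }r=O(sm/\sqrt\theta).
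\end{equation}

\emph{Step 2: Smoothing.}
Given $Y$ and $Z_T=z$, the vector $Z_{t_1}$ is $\cN(\frac{t_1}Tz,vI_m)$, where $v=t_1(T-t_1)/T\ge\delta/2$. Define
\[
\psi(z)=\E[g(Z_{t_1})\mid Y,Z_T=z],\qquad h_k=\nabla^k\psi(Z_T).
\]
The function $\psi$ is smooth, and $h_k$ is symmetric in its $k$ derivative indices. By (\ref{eq:cont}) and Jensen's inequality,
\begin{equation}\label{eq:h0}
\|h_0-\mu_T\|\le\eta\sqrt m,\qquad\|h_0\|^2\le Cm .
\end{equation}
The derivatives of a Gaussian average are scaled Hermite coefficients of the averaged function. Bessel's inequality, applied to $g$ and to each directional derivative of $g$, therefore gives
\[
|h_k|^2\le\frac{k!}{v^k}\E\big[|g|^2\mid Y,Z_T\big],\qquad
h_{k+1}^Th_{k+1}\preceq\frac{k!}{v^k}\E\big[\nabla g^T\nabla g\mid Y,Z_T\big].
\]
Here $h_{k+1}=\nabla h_k$ is viewed as a matrix with $m$ columns. With (\ref{eq:gflat}), we get for each fixed $k$
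\begin{equation}\label{eq:hflat}
\|h_k\|^2=O(m),\qquad[h_{k+1}]_r^2=o(m)\quad\text{whenever }r=O(sm/\sqrt\theta).
\end{equation}

\emph{Step 3: Side information about the derivatives.}
Let $\Psi=(h_0,\dots,h_{p-1})$, which is a function of $(Y,Z_T)$. Apply (\ref{eq:pin}) with terminal time $T$, side information $Y$, $h=\Psi$ and the interval $[s,s/\sqrt\theta]$. This gives $s'$ and $Y'=\Psi+W'/\sqrt{s'}$. Note that $s'\le\sqrt{\epsilon/\theta}\to0$. From now on $\cG_t,b_t,J_t,D_t,B_t$ refer to terminal time $T$ and side information $K=(Y,Y')$. Since $\theta\to0$,
\begin{equation}\label{eq:pin2}
\int_0^T\|\Cov(\Psi\mid\cG_t)\|^2dt=o(m/s').
\end{equation}
We claim that for $k<p$,
\begin{equation}\label{eq:claim}
\int_0^{\tau'}\big\|D_th_k-\E[h_{k+1}\mid\cG_t]\big\|^2dt=o(m).
\end{equation}

Let $\varrho_Y$ and $\varrho_K$ be the conditional densities of $Z_T$ with respect to $\cN(0,TI_m)$, given $Y$ and given $K$. They are smooth and positive because $T<1$, and $\varrho_K(z)\propto\varrho_Y(z)\exp(-s'|Y'-\Psi(z)|^2/2)$. Hence
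\[
\zeta:=\nabla\ln\varrho_K(Z_T)=\nabla\ln\varrho_Y(Z_T)+\sqrt{s'}\,\nabla\Psi^TW' .
\]
The first term on the right is the drift of Step 1 at time $T$. So (\ref{eq:b1}) and (\ref{eq:hflat}) give $\|\zeta\|^2=O(s'm)$.

Given $\cG_t$, the vector $Z_T$ has Lebesgue density proportional to $\varrho_K(z)\exp(-\frac{|z-Z_t|^2}{2(T-t)})$. For $h=1$ or $h=h_k$, the variables $h$, $\nabla h$, $Z_T$ and $\zeta$ are square integrable, so we may integrate by parts:
\[
\E[\nabla h\mid\cG_t]=\E\Big[h\Big(\frac{Z_T-Z_t}{T-t}-\zeta\Big)^T\,\Big|\,\cG_t\Big].
\]
The case $h=1$ gives $b_t=\E[\zeta\mid\cG_t]$, and thus
\begin{equation}\label{eq:J2}
\int_0^T\|J_t\|^2dt\le\|\zeta\|^2=O(s'm).
\end{equation}
The case $h=h_k$ then gives
\begin{equation}\label{eq:err}
\Xi_t:=D_th_k-\E[h_{k+1}\mid\cG_t]=\Cov(h_k,\zeta\mid\cG_t).
\end{equation}

Fix $\nu>0$, and let $\Pi_t$ project onto the eigenspaces of $\Cov(\zeta\mid\cG_t)$ with eigenvalues above $\nu$. Then $\E\Tr\Pi_t\le r:=\|\zeta\|^2/\nu=O(s'm)$. The second expression for $\Xi_t$ in (\ref{eq:err}) gives
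\[
\|\Xi_t(I_m-\Pi_t)\|^2\le\nu\|h_k\|^2 ,
\]
and the first gives
\[
\|\Xi_t\Pi_t\|\le[D_th_k]_r+[h_{k+1}]_r .
\]
Since $s'\le s/\sqrt\theta$, we have $[h_{k+1}]_r^2=o(m)$ by (\ref{eq:hflat}). Lemma~\ref{lem:flat}, (\ref{eq:pin2}) and (\ref{eq:J2}) give
\[
\int_0^{\tau'}[D_th_k]_r^2\,dt=o\big(\sqrt{m/s'}\big)\,O\big(\sqrt{s'm}\big)=o(m).
\]
The left side of (\ref{eq:claim}) is thus at most $\nu\|h_k\|^2+o(m)$. As $\nu$ is arbitrary, the claim follows.

\emph{Step 4: Expansion in the innovation.}
Put $M_k(t)=\E[h_k\mid\cG_t]$. By (b), (\ref{eq:claim}) and the It\^o isometry, for $k<p$,
\[
M_k(t)=M_k(0)+\int_0^tM_{k+1}(u)\,dB_u+o(\sqrt m),
\]
where the error is measured in $\|\cdot\|$, uniformly in $t\le\tau'$. Substituting these relations into one another gives
\[
M_0(t)=\Lambda(t)+R(t)+o(\sqrt m).
\]
Here $\Lambda(t)$ is the sum over $k<p$ of the $k$-fold iterated integrals of $M_k(0)$, and $R(t)$ is the $p$-fold iterated integral with innermost integrand $M_p$. Each $M_k(0)$ is a symmetric tensor determined by $K$, so its iterated integral is a Hermite polynomial in $B_t$. Therefore $\Lambda(t)$ is a function of $(K,B_t)$.

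By the It\^o isometry, $R(t)$ is orthogonal to $\Lambda(t)$, and
\[
\|R(t)\|^2=\int_0^t\frac{(t-u)^{p-1}}{(p-1)!}\|M_p(u)\|^2du .
\]
Orthogonality and (\ref{eq:h0}) give $\|R(\tau')\|^2\le Cm+o(m)$. Since $\tau-u\le\frac\tau{\tau'}(\tau'-u)$, the choice (\ref{eq:p}) yields $\|R(\tau)\|^2\le\eta^2m+o(m)$.

Given $(Y,Z_T)$, the source is independent of $Y'$ and of the path before $T$. Hence $\E[X\mid\cG_\tau]=\E[\mu_T\mid\cG_\tau]$, which by (\ref{eq:h0}) is within $\eta\sqrt m$ of $M_0(\tau)$. The function of $(K,B_\tau)$ closest to $\E[X\mid\cG_\tau]$ is $\E[X\mid K,B_\tau]$, so
\begin{equation}\label{eq:close}
\big\|\E[X\mid\cG_\tau]-\E[X\mid K,B_\tau]\big\|\le(2\eta+o(1))\sqrt m .
\end{equation}

\emph{Step 5: An exactly Gaussian code.}
By (c), $I(X;K)=O(s'm)=o(m)$. Talagrand's inequality \cite{Tal96} states that the squared quadratic Wasserstein distance from a law to $\cN(0,I_n)$ is at most twice its relative entropy. Applying it conditionally on $K$, we construct $X'\sim\cN(0,I_n)$, independent of $K$, with $\|X-X'\|^2\le2I(X;K)=o(m)$. Thus (\ref{eq:close}) also holds with $\E[X'\mid K,B_\tau]$ in place of $\E[X\mid K,B_\tau]$.

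Given $K$, both $X'$ and $B_\tau/\sqrt\tau$ are standard Gaussian. By Lemma~\ref{lem:exact}, the spectrum of their conditional coupling lies in $\cW$. So does its average $\bar w$ over $K$, because (\ref{eq:W}) is linear. As $B$ is a Brownian motion for $(\cG_t)$, Mehler's formula gives, for $t<\tau$,
\[
\big\|\E\big[\E[X'\mid K,B_\tau]\,\big|\,\cG_t\big]\big\|^2=mf_{\bar w}(t/\tau).
\]
Consequently
\[
\frac{\|\E[X\mid Z_t]\|}{\sqrt m}\le\frac{\|\E[X\mid\cG_t]\|}{\sqrt m}\le\sqrt{f_{\bar w}(t/\tau)}+2\eta+o(1).
\]
Take a limit point of $\bar w$ along the subsequence, and then a limit point $w$ of these as $\eta\to0$. Compactness of $\cW$ and joint continuity of $f$ finish the proof.
\end{IEEEproof}

\begin{thm}\label{thm:conv}
If $\cF$ is achievable at power $P$ with asymptotically Gaussian inputs, then there is $w\in\cW$ with $\cF(Q)\le f_w(q)$ for all $Q>0$.
\end{thm}
\begin{IEEEproof}
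Fix $Q_0$, let $q_0=\frac{PQ_0}{1+PQ_0}$, and put $Z=V_{Q_0}/\sqrt{P+1/Q_0}$. Its relative entropy with respect to $\cN(0,I_m)$ is $o(m)$ by Definition~\ref{def:G}. A law with mean $x$ has relative entropy at least $|x|^2/2$ with respect to $\cN(0,I_n)$, so $\|\E[X\mid Z]\|^2\le2I(X;Z)=O(m)$. Hence Lemma~\ref{lem:gauss} applies.

For $Q<Q_0$ and $t=q/q_0$, the pair $(X,Z_t)$ has the law of $(X,V_Q)$ up to a scaling of the second entry. So some $w\in\cW$ satisfies $\cF(Q)\le f_w(q/q_0)$ for all $Q<Q_0$. Let $Q_0\to\infty$ and use the compactness of $\cW$.
\end{IEEEproof}

\section{A Matching Upper Bound}

The scheme is as follows. Fix $d$, $m$ and $e\in\cK_m$, and split a source block of length $n=n_1+\dots+n_d$ as $X=(G_1,\dots,G_d)$. The encoder draws a standard Gaussian $U$ according to a coupling that realizes $e$ in (\ref{eq:e}), and sends $\sqrt P\,U$. By the proof of Lemma~\ref{lem:harm}, it asymptotically suffices to randomize among ground states of the fields $H_\gamma$.

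The receiver at quality $Q$ scales its output to $V=\sqrt q\,U+\sqrt{1-q}\,W$ and forms the polynomial estimates
\[
\hat G_p=e_p\,q^{p/2}S_p(V).
\]
Since $S_p$ is harmonic and homogeneous, the mean value property gives $\E[S_p(V)\mid X,U]=q^{p/2}S_p(U)$. The estimate $\hat G_p$ therefore reduces the squared error by $2\E\langle G_p,\hat G_p\rangle-\|\hat G_p\|^2=me_p^2q^p$. Thus, for all $Q$ at once,
\begin{equation}\label{eq:scheme}
F(Q)\ge\sum_{p\le d}e_p^2q^p .
\end{equation}
This is enough to meet Theorem~\ref{thm:conv}.

\begin{thm}\label{thm:main}
For every profile $\cF$ and every $P>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\cF$ is achievable at power $P$ with asymptotically Gaussian inputs.
\item[(ii)] $\cF$ is achievable with inputs whose law is exactly $\cN(0,PI_m)$.
\item[(iii)] There is $w\in\cW$ with $\cF(Q)\le\sum_{p\ge1}w_p\big(\frac{PQ}{1+PQ}\big)^p$ for all $Q>0$.
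\end{itemize}
In particular, $\PG(\cF)$ is the infimum of the powers $P$ for which (iii) holds.
\end{thm}
\begin{IEEEproof}
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{thm:conv}. Assume (iii), fix $d$, and let $e^*=(\sqrt{w_1},\dots,\sqrt{w_d})$. For all $\gamma\in\R^d$ and $\phi\in\Phi$,
\[
2\langle\gamma,e^*\rangle\le\sum_{p\le d}\Big(\gamma_p^2a_p(\phi)+\frac{w_p}{a_p(\phi)}\Big)\le\sum_{p\le d}\gamma_p^2a_p(\phi)+\int_0^1\frac{dx}{\phi(x)} .
\]
Hence $\langle\gamma,e^*\rangle\le\cE(\gamma)$. The distance from $e^*$ to the convex set $\cK_m$ equals $\max_{|\gamma|\le1}[\langle\gamma,e^*\rangle-\cE_m(\gamma)]$, which tends to zero by Lemma~\ref{lem:harm}. For large $m$, (\ref{eq:scheme}) thus gives a code with $F(Q)\ge\sum_{p\le d}w_pq^p-1/d$ for all $Q$. Letting $d\to\infty$ proves (ii).
\end{IEEEproof}

\section{Analysis for Specific Profiles}

Explicit members of $\cW$ can be found with the Cauchy--Schwarz inequality. Let $\chi(x)=\sum_{p\ge2}p(p-1)c_px^{p-2}$ with $c_p\ge0$. For any $\phi_0,\phi\in\Phi$, applying that inequality to each $a_p(\phi_0)$ gives
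\begin{equation}\label{eq:CSz}
\sum_{p\ge2}\frac{c_p\,a_p(\phi_0)^2}{a_p(\phi)}\le\int_0^1\frac{\chi(x)\phi_0(x)^2}{\phi(x)}\,dx .
\end{equation}

\subsection{Rational Profiles}

The sequence $w=(1,0,0,\dots)$ corresponds to uncoded transmission, which is optimal for the profile with order one \cite{BT}. For order two, the quadratic term plays the same role within our class.

\begin{lmm}\label{lem:rat}
For $\cF(Q)=\frac{\alpha Q^2}{1+\alpha Q^2}$ with $\alpha>0$, we have $\PG(\cF)=\sqrt\alpha$.
\end{lmm}
\begin{IEEEproof}
Taking $\phi_0=\chi=1$ in (\ref{eq:CSz}) shows that $(0,2,0,\dots)\in\cW$. With $P=\sqrt\alpha$ and $x=PQ$, it gives $2q^2=\frac{2x^2}{(1+x)^2}\ge\frac{x^2}{1+x^2}=\cF(Q)$.

Conversely, if $q\le\frac12$, then (\ref{eq:const}) gives $f_w(q)\le\max_ppq^p=q$. Since $\cF(1/\sqrt\alpha)=\frac12$, we need $q\ge\frac12$ at $Q=1/\sqrt\alpha$, that is, $P\ge\sqrt\alpha$.
\end{IEEEproof}

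The optimal encoder fills a traceless symmetric matrix with source samples and sends its top eigenvector, suitably scaled. Evaluating (\ref{eq:BT}) at $Q=1.3/\sqrt\alpha$ gives, for unrestricted codes,
\[
0.672\sqrt\alpha\le P_{\min}(\cF)\le\sqrt\alpha ,
\]
a gap of less than $1.73$ dB.

\subsection{Logarithmic Profiles and the Cost of the Restriction}

By (\ref{eq:BT}), every profile lies below $\ln(1+L(\cF)Q)$. A code for logarithmic profiles therefore serves all profiles.

\begin{lmm}
For every profile, $L(\cF)\le P_{\min}(\cF)\le\PG(\cF)\le4L(\cF)$.
\end{lmm}
\begin{IEEEproof}
Only the last inequality needs proof. In (\ref{eq:CSz}), take $c_p=1/p$ and $\phi_0(x)=1-\max\{x,\frac12\}$. Then $\chi(x)=(1-x)^{-2}$, and the right side equals
\[
\int_0^1\frac{dx}{\phi(x)}-\int_0^{1/2}\Big(1-\frac1{4(1-x)^2}\Big)\frac{dx}{\phi(x)}\le\int_0^1\frac{dx}{\phi(x)}-\frac1{4\phi(0)} .
\]
This leaves room for $w_1=\frac14$, so $w_p=(1-2^{-p})^2/p$, $p\ge1$, belongs to $\cW$. Summing the series,
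\[
f_w(q)=\ln\frac{(1+PQ/2)^2}{1+3PQ/4}\ge\ln\Big(1+\frac{PQ}4\Big),
\]
which dominates $\cF(Q)$ when $P\ge4L(\cF)$.
\end{IEEEproof}

The middle inequality can be strict. Let $\cF(Q)=\frac12$ for $Q\ge1$, and $\cF(Q)=0$ otherwise. Separate source and channel coding gives $P_{\min}=\sqrt e-1$. Uncoded transmission and the converse argument of Lemma~\ref{lem:rat} give $\PG=1$.

\subsection{Extension to Random Noise Levels}

Suppose that $Q$ is random and that we want the largest average fidelity. Finitely supported laws correspond to weighted sums over finitely many receivers.

\begin{thm}
Fix $P>0$ and a law for $Q$ on $(0,\infty)$, and let $\lambda_p=\E q^p$. Over the profiles achievable at power $P$ with asymptotically Gaussian inputs,
\[
\sup\E\,\cF(Q)=\inf\Big\{\int_0^1\frac{dx}{\phi(x)}:\ \phi\in\Phi,\ \lambda_pa_p(\phi)\le1\text{ for all }p\ge1\Big\}.
\]
\end{thm}
\begin{IEEEproof}
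By Theorem~\ref{thm:main}, the left side is $v=\sup_{w\in\cW}\sum_p\lambda_pw_p$. By (\ref{eq:W}), $v$ is at most the right side. For the reverse inequality, assume $v<\infty$.

If $e\in\cK_m$, the spectrum of the corresponding coupling satisfies $w_p\ge e_p^2$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:exact} then gives $\sum_{p\le d}\lambda_pe_p^2\le v$, so that $2\langle\gamma,e\rangle\le v+\sum_{p\le d}\gamma_p^2/\lambda_p$. By Lemma~\ref{lem:harm},
\[
\inf_{\phi\in\Phi}\Big[\int_0^1\frac{dx}{\phi(x)}+\sum_{p\le d}\gamma_p^2\Big(a_p(\phi)-\frac1{\lambda_p}\Big)\Big]\le v\qquad\text{for all }\gamma\in\R^d .
\]
The left side is the Lagrange dual function of the convex program with only the first $d$ constraints. A small constant $\phi$ satisfies them strictly, so there is no duality gap. Hence some $\phi_d\in\Phi$ satisfies these constraints and has $\int1/\phi_d\le v+1/d$.

The functions $\phi_d$ are monotone and bounded by $1/\lambda_1$, so a subsequence converges pointwise on $[0,1)$. Extend the limit $\phi$ continuously to $1$. Fatou's lemma gives $\int1/\phi\le v$, and bounded convergence shows that $\phi$ satisfies all the constraints.
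\end{IEEEproof}

As an example, let $\Pr[PQ\le x]=(\frac x{1+x})^r$ for some $r>0$. For integer $r$, this is the law of the signal-to-interference ratio when the signal gain is a sum of $r$ independent unit exponentials and the interference power is another one. Here $\lambda_p=\frac r{r+p}$, and $\phi_0(x)=1+\frac1r-x$ meets every constraint with equality. The average fidelity is therefore at most $\int1/\phi_0=\ln(1+r)$. Taking $\chi=1/\phi_0^2$ in (\ref{eq:CSz}) shows that
\[
w_1=0,\qquad w_p=\frac1p\Big(1+\frac pr\Big)^2\Big(\frac r{1+r}\Big)^p\quad(p\ge2)
\]
belongs to $\cW$, and $\sum_p\lambda_pw_p=\int\chi\phi_0=\int1/\phi_0$. So the optimum over asymptotically Gaussian inputs is exactly $\ln(1+r)$.

For $r=1$ this is $\ln2>0.693$, while uncoded transmission gives $\frac12$. In the multilayer scheme of \cite{BT}, normalized to $P=1$, analog power earns $\frac12$ per unit. Digital power that is decoded at quality $Q$, in the presence of power $z$ from later layers, earns $\frac Q{(1+Q)(1+zQ)}\le(1+\sqrt z)^{-2}$ per unit. With any number of layers, the average fidelity of that scheme is thus at most
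\[
\int_0^1\max\Big\{\frac12,\frac1{(1+\sqrt z)^2}\Big\}\,dz<0.522 .
\]

\end{document}
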